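\documentclass[oribibl]{llncs}
\usepackage{amsmath,amssymb,bm}
\usepackage{enumerate}
\begin{document}

\title{Convergence in Rank of the Categoriser Iteration Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The categoriser strengths of a finite argumentation framework are computed by a fixed-point iteration, which always converges at a geometric rate. Every iterate also induces a ranking of the arguments. We ask whether these rankings, taken in exact arithmetic, converge as well. Only arguments of equal limit strength can keep changing places, and we show that among such arguments the iteration performs universal computation. Every computable sequence of strict rankings of $m$ objects is displayed by $m$ arguments of some framework, each term being held for finitely many iterations, while all other comparisons stay fixed. Consequently, it is $\Sigma^0_2$-complete to decide whether the ranking eventually stops changing, even if the arguments lying on cycles form one fixed graph. In contrast, if every attack that lies on a cycle is mutual, then the ranking eventually has period one or two.
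\end{abstract}

\section{Introduction}

Abstract argumentation \cite{dung} models a dispute as a directed graph of arguments and attacks, and a ranking-based semantics \cite{amgoud,bonzon} orders the vertices of this graph by acceptability. A standard example comes from the categoriser function of Besnard and Hunter \cite{besnard}, considered on cyclic graphs in \cite{cayrol}. It gives an argument the strength $1/(1+s)$, where $s$ is the total strength of its attackers.

Pu, Luo, Zhang and Luo \cite{pu} proved that these equations have exactly one nonnegative solution, and that fixed-point iteration converges to it geometrically. Their algorithm starts with all values equal to $1$ and stops at a prescribed tolerance. In their worked example they follow the \emph{ranking} from one iteration to the next, and observe two arguments changing places. This suggests some questions that convergence of the values does not answer. Which sequences of rankings can the iteration produce? Can we tell whether the ranking settles? If it does, how long must we wait?

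The later convergence results for gradual semantics that we know of, such as \cite{mossakowski}, concern values. The burden-based semantics \cite{amgoud} uses the reciprocals of the same iterates, but looks only at the first step that separates two arguments. Convergence in rank was studied in link analysis by Peserico and Pretto \cite{pp07}, who showed that it can take exponentially many steps for the linear algorithm HITS \cite{pp08}. Undecidability is known for iterated maps that are designed to compute, such as saturated-linear neural networks \cite{siegelmann} and certain analytic maps \cite{koiran}. The closest result is due to Moosbrugger \cite{moosbrugger}: for polynomial maps over the integers, it is undecidable whether one coordinate of an orbit ever exceeds another, and whether a coordinate is ultimately positive. That proof stores counters in the lengths of rapidly growing integers. The categoriser iteration leaves much less freedom. Its nonlinearity and starting vector are prescribed, its weights are $0$ or $1$, and all its orbits tend to the same point.

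We show that it is universal nevertheless. Up to finite repetition of terms, every computable sequence of strict rankings occurs on some set of arguments (Theorem~\ref{thm:universal}). Stabilisation of the whole ranking is $\Sigma^0_2$-complete, and the waiting time has no computable bound (Theorem~\ref{thm:undecidable}). The main step is a framework in which the vanishing \emph{differences} between values, suitably rescaled, follow a given polynomial map up to small errors (Theorem~\ref{thm:poly}). We also show that this behaviour needs a one-way attack on a cycle: without one, the ranking eventually has period at most two (Theorem~\ref{thm:period}). All these statements are about exact arithmetic, and the arguments that keep changing places are tied in the limit.

Section~2 fixes the notation and defines the ranking sequence. Section~3 proves universality and undecidability. Section~4 treats frameworks whose cycles consist of mutual attacks, and Section~5 concludes.

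\section{Preliminaries}

\subsection{Argumentation frameworks and categoriser valuation}

An \emph{argumentation framework} is a pair $\langle\mathcal X,\mathcal R\rangle$ with $\mathcal X$ finite and $\mathcal R\subseteq\mathcal X\times\mathcal X$. If $(y,x)\in\mathcal R$, then $y$ \emph{attacks} $x$. The attack is \emph{mutual} if also $(x,y)\in\mathcal R$. We write $\mathcal R^-(x)$ for the set of attackers of $x$. The \emph{attack matrix} $\mathbf D$ has entry $1$ in position $(x,y)$ if $y$ attacks $x$, and $0$ otherwise. Cycles and walks are directed. The \emph{cyclic part} of a framework is the subframework induced by the arguments that lie on cycles. Throughout, $\|\cdot\|$ is the maximum norm.

Let $f(s)=1/(1+s)$, applied to vectors coordinatewise, and let $\bm F(\bm v)=f(\mathbf D\bm v)$. The \emph{valuation sequence} is
\[
\bm v^{(0)}=\mathbf 1,\qquad \bm v^{(k+1)}=\bm F(\bm v^{(k)}).
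\]
By \cite[Theorem~2]{pu}, $\bm F$ has a unique fixed point $\bm v^*$ in $[0,1]^{\mathcal X}$, and the iteration converges to it from every starting vector in $[0,1]^{\mathcal X}$. The entries of $\bm v^*$ are positive and are called the \emph{categoriser strengths}. Given a tolerance $\epsilon>0$, the algorithm of \cite{pu} returns the first $\bm v^{(k)}$, $k\ge1$, with $\|\bm v^{(k)}-\bm v^{(k-1)}\|\le\epsilon$.

\subsection{The ranking sequence}

A \emph{ranking} is a total and transitive relation. It is \emph{strict} if no two distinct elements are tied.

\begin{definition}[Ranking sequence]
For $k\ge1$, put $x\succeq_k y$ iff $\bm v^{(k)}(x)\ge\bm v^{(k)}(y)$. We call $(\succeq_k)_{k\ge1}$ the ranking sequence of the framework. It stabilises if it is eventually constant.
\end{definition}

The iterates are rational, so $\succeq_k$ is computable from the framework and $k$. If $\bm v^*(x)>\bm v^*(y)$, then $x\succ_k y$ for all large $k$. Arguments of equal strength need not settle.

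\begin{example}\label{ex:two}
Let $x_1,x_2,x_3$ attack one another, and let an unattacked argument $z$ attack $y$. Then $\bm v^{(k)}(y)=\frac12$ for $k\ge1$. The common value $a_k$ of the $x_i$ runs through $1,\frac13,\frac35,\frac5{11},\dots$ and satisfies $a_{k+1}-\frac12=-(a_k-\frac12)/(1+2a_k)$. Hence $y\succ_k x_1$ for odd $k$, and $x_1\succ_k y$ for even $k$.
\end{example}

The next proposition describes stabilisation in terms of the output of the algorithm.

\begin{proposition}
If the framework has a cycle, then each $\bm v^{(k)}$, $k\ge1$, is returned for some tolerance. The ranking sequence then stabilises iff all sufficiently small tolerances yield the same ranking.
\end{proposition}
\begin{proof}
Put $\bm v^{(-1)}=\mathbf 0$, so that $\bm v^{(0)}=\bm F(\bm v^{(-1)})$. Let $\Delta_k=\bm v^{(k)}-\bm v^{(k-1)}$ and $\Gamma_k=\bm v^{(k+1)}-\bm v^{(k-1)}$. Since $f$ is strictly decreasing, induction on $k\ge0$ shows that $\Delta_k(x)$ and $\Gamma_k(x)$ have sign $(-1)^k$ if a walk of length $k$ ends in $x$, and vanish otherwise. From $\Delta_{k+1}=\Gamma_k-\Delta_k$ we get $|\Delta_{k+1}(x)|=|\Delta_k(x)|-|\Gamma_k(x)|$. So $\|\Delta_k\|$ is positive and strictly decreasing. It tends to $0$, and both claims follow. \qed
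\end{proof}

\section{Computing with the ranking sequence}

We first make the valuation sequence follow a polynomial map, up to errors. We then construct polynomial maps that compute correctly in spite of these errors.

\subsection{Argumentation frameworks for polynomial maps}

\begin{definition}[$\delta$-orbit]
Let $p:\mathbb R^n\to\mathbb R^n$ and $0<\delta<1$. A $\delta$-orbit of $p$ from $\xi^{(0)}$ is a sequence $(\xi^{(k)})_{k\ge0}$ such that $\|\xi^{(k+1)}-p(\xi^{(k)})\|\le\delta^{k+1}$ for all $k\ge0$.
\end{definition}

In the construction below, many arguments have nearly the same value. We choose their attackers so that all Taylor terms of $f$ below some degree $d$ cancel in the differences between these values. The term of degree $d$ then performs one step of $p$. Extracting polynomials from a nonlinear function by such cancellation is familiar from approximation by neural networks \cite{leshno}, and Taylor expansion at very small scales is used for hardness proofs in \cite{miltzow}.

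\begin{theorem}[Simulation of polynomial maps]\label{thm:poly}
Let $p:\mathbb R^n\to\mathbb R^n$ be a polynomial map with rational coefficients, and let $1\le m\le n$. Let $\xi^{(0)}\in[0,1]^n$ and $\delta\in(0,1)$ be rational, and suppose that every $\delta$-orbit of $p$ from $\xi^{(0)}$ stays in $[-2,2]^n$. From these data one can compute a framework with distinguished arguments $y_1,\dots,y_m$ such that:
\begin{enumerate}[{\rm (a)}]
\item for some $\delta$-orbit of $p$ from $\xi^{(0)}$, and for all $k\ge0$ and $i,j\le m$, we have $y_i\succeq_{k+1}y_j$ iff $\xi^{(k)}_i\le\xi^{(k)}_j$;
\item two arguments that are not both distinguished are compared in the same way by all $\succeq_k$, $k\ge1$;
\item the cyclic part of the framework depends only on $p$ and $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: affine forms.} Let $d=\max\{2,\deg p\}$, $K=2nd+3$ and $J=\{0,\dots,d\}^{n+1}$. Vectors in $\mathbb R^{n+1}$ have coordinates $0,\dots,n$. A \emph{type} is an element of the disjoint union of $J$ and $\{1,\dots,m\}$. For $\tau\in J$ put
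\[
b_\tau=\Bigl(K\Bigl(1+\sum_{i=0}^n\tau_i(d+1)^i\Bigr),\ \tau_1,\dots,\tau_n\Bigr)\in\mathbb Z^{n+1}.
\]
For $1\le i\le m$, let $b_i$ be the unit vector in coordinate $i$. For every type $\sigma$ define $L_\sigma(\xi)=\langle b_\sigma,(1,\xi)\rangle$. In particular, $L_i(\xi)=\xi_i$.

The constant terms of the forms $L_\tau$, $\tau\in J$, are distinct positive multiples of $K$. On $[-2,2]^n$, the linear part of one such form, or of the difference of two, has absolute value at most $2nd$. Therefore:
\begin{quote}
$(\ast)$ On $[-2,2]^n$ the numbers $L_\tau(\xi)$, $\tau\in J$, are distinct and greater than $2$, and their order does not depend on $\xi$.
\end{quote}

\emph{Step 2: cancellation.} We claim that there are vectors $a_\tau\in\mathbb Z^{n+1}$, $\tau\in J$, and an integer $\lambda\ge1$ such that, identically in $\xi$,
\begin{equation}\label{eq:moments}
\sum_{\tau\in J}a_\tau\bigl(-L_\tau(\xi)\bigr)^e=
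\begin{cases}0&\text{if }0\le e<d,\\ \lambda\,(1,p(\xi))&\text{if }e=d.\end{cases}
\end{equation}
Take $\lambda=1$ first and compare coefficients. By the multinomial theorem, \eqref{eq:moments} prescribes one rational value for each vector $\sum_\tau a_\tau b_\tau^{\alpha}$, where $\alpha\in\mathbb N^{n+1}$ and $|\alpha|\le d$. The points $b_\tau$ are the image of the grid $J$ under an invertible affine map, so no nonzero polynomial of degree at most $d$ vanishes on all of them. Thus the matrix $(b_\tau^\alpha)_{\alpha,\tau}$ has independent rows, and the system has a rational solution. Clearing denominators proves the claim.

Fix an integer $C\ge1$ that bounds both $\|p(\xi)\|$ and $\sum_\tau\|a_\tau\|L_\tau(\xi)^{d+1}$ on $[-2,2]^n$.

\emph{Step 3: the framework.} Choose an integer $W$ larger than all $|\langle b_\sigma,a_\tau\rangle|$, and put
\[
N_{\sigma\tau}=W+\langle b_\sigma,a_\tau\rangle\in\{1,\dots,2W-1\}\qquad(\sigma\text{ a type},\ \tau\in J).
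\]
For each $\sigma\in J$, create $2W$ arguments $(\sigma,\ell)$ of type $\sigma$, where $\ell\in\mathbb Z/2W\mathbb Z$. For $1\le i\le m$, create one argument $y_i$ of type $i$. For each $\tau\in J$, let $(\sigma,\ell)$ be attacked by $(\tau,\ell+1),\dots,(\tau,\ell+N_{\sigma\tau})$, and let $y_i$ be attacked by $(\tau,1),\dots,(\tau,N_{i\tau})$. So far we have used only $p$ and $m$.

Next choose an integer $Z\ge1$ such that $t^{(0)}=Z(1,\xi^{(0)})$ is integral. The numbers $r_\sigma=\langle b_\sigma,t^{(0)}\rangle$ are nonnegative integers. Choose an integer
\[
P\ge\max\bigl\{2\lambda,\ 4C^2Z/\delta,\ \max\nolimits_\sigma r_\sigma\bigr\}.
\]
Add $P$ unattacked arguments, called \emph{sources}, and $2P$ arguments attacked only by the first source, called \emph{relays}. Let every argument of type $\sigma$ be attacked, in addition, by $P-r_\sigma$ sources and $2r_\sigma$ relays. This completes the framework. The arguments on cycles are exactly the $(\sigma,\ell)$, which proves (c).

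\emph{Step 4: an exact recurrence.} A source always has value $1$. A relay has value $1$ at time $0$ and $\frac12$ afterwards. So the sources and relays that attack an argument of type $\sigma$ have total value $P+r_\sigma$ at time $0$, and $P$ at all later times. We claim that, for all $k\ge0$, every argument $x$ of type $\sigma$ satisfies
\begin{equation}\label{eq:value}
\bm v^{(k+1)}(x)=u^{(k)}_\sigma:=\frac1{S_k+\langle b_\sigma,t^{(k)}\rangle},
\end{equation}
where $S_0=1+P+W|J|$ and
\begin{equation}\label{eq:rec}
S_{k+1}=1+P+W\sum_{\tau\in J}u^{(k)}_\tau,\qquad t^{(k+1)}=\sum_{\tau\in J}a_\tau u^{(k)}_\tau .
\end{equation}
For $k=0$ this holds because $\sum_\tau a_\tau=0$, and hence $\sum_\tau N_{\sigma\tau}=W|J|$. If it holds for $k$, then
\[
1/\bm v^{(k+2)}(x)=1+P+\sum_{\tau\in J} N_{\sigma\tau}u_\tau^{(k)}=S_{k+1}+\langle b_\sigma,t^{(k+1)}\rangle .
\]
This proves the claim. Note that $S_k>P$ for all $k$.

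\emph{Step 5: the errors.} We show by induction that
\begin{equation}\label{eq:ind}
t^{(k)}=S_kh_k\,(1,\xi^{(k)}),\qquad 0<h_k\le\frac{\delta^{k+1}}{4C^2},
\end{equation}
where $\xi^{(0)},\dots,\xi^{(k)}$ satisfy the inequalities defining a $\delta$-orbit. For $k=0$, take $h_0=Z/S_0$.

Assume the assertion for $k$, and write $h=h_k$ and $\xi=\xi^{(k)}$. The finite sequence extends to a $\delta$-orbit by exact iteration of $p$, so $\xi\in[-2,2]^n$. By $(\ast)$ we have $hL_\tau(\xi)>0$ for $\tau\in J$. Insert the identity
\[
\frac1{1+z}=\sum_{e=0}^d(-z)^e+\frac{(-z)^{d+1}}{1+z}
\]
with $z=hL_\tau(\xi)$ into \eqref{eq:rec}. By \eqref{eq:moments},
\[
t^{(k+1)}=\frac1{S_k}\sum_{\tau\in J}\frac{a_\tau}{1+hL_\tau(\xi)}
=\frac{\lambda h^d}{S_k}\bigl(1+\rho_0,\ p(\xi)+\rho\bigr),
\]
where $\rho_0\in\mathbb R$ and $\rho\in\mathbb R^n$ satisfy $|\rho_0|,\|\rho\|\le Ch\le\frac14$. Thus $t^{(k+1)}$ has the form required in \eqref{eq:ind}, with
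\[
h_{k+1}=\frac{\lambda h^d(1+\rho_0)}{S_kS_{k+1}},\qquad \xi^{(k+1)}=\frac{p(\xi)+\rho}{1+\rho_0}.
\]
As $P\ge2\lambda$, $d\ge2$ and $h\le\delta$, we have $0<h_{k+1}\le h^2\le\delta h$. Moreover,
\[
\|\xi^{(k+1)}-p(\xi)\|=\frac{\|\rho-\rho_0\,p(\xi)\|}{1+\rho_0}\le2(Ch+C^2h)\le\delta^{k+1}.
\]
This completes the induction.

\emph{Step 6: the rankings.} By \eqref{eq:value} and \eqref{eq:ind}, an argument of type $\sigma$ has the value $S_k^{-1}\bigl(1+h_kL_\sigma(\xi^{(k)})\bigr)^{-1}$ at time $k+1$. So $\succeq_{k+1}$ orders the typed arguments by $L_\sigma(\xi^{(k)})$, the smaller number being ranked higher. This gives (a). At every time $k\ge1$, sources have value $1$, relays have value $\frac12$, and typed arguments have value at most $1/(1+P)\le\frac13$. Together with $(\ast)$, this gives (b). \qed
\end{proof}

\begin{remark}
Since $h_{k+1}\le h_k^2$, the values of the typed arguments approach one another doubly exponentially fast. The information is kept in the ratios of their differences. This is why the computation is compatible with the convergence theorem of \cite{pu}.
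\end{remark}

\subsection{Polynomial maps for counter machines}

To apply Theorem~\ref{thm:poly}, we need a simulation that stays in a cube and tolerates additive errors. The growing integer orbits of \cite{moosbrugger} are not of this form, so we give a separate construction. We use a machine that empties each counter regularly, since an empty counter can be cleared of its accumulated error.

\begin{definition}[Shuttle machine]
A shuttle machine has counters $c_1,c_2\in\mathbb N$ and a finite set $Q$ of states. Each state $q$ has an active counter $i(q)\in\{1,2\}$, an increment $\beta(q)\in\mathbb N$, and successors $q^+$ and $q^0$ with $i(q^+)=i(q)\ne i(q^0)$. A step from state $q$ is as follows.
\begin{itemize}
\item If the active counter is positive, it decreases by $1$, the other counter increases by $\beta(q)$, and the new state is $q^+$.
\item If the active counter is zero, the counters are unchanged and the new state is $q^0$. This step is called a turn.
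\end{itemize}
The turns divide the infinite run into sweeps, each ending with a turn.
\end{definition}

The next proof stores a counter value $c$ as $8^{-c}$ and contracts errors with a polynomial. For the use of error-contracting functions in robust simulations, compare \cite{graca}.

\begin{lemma}[Robust simulation]\label{lem:robust}
Let each state of a shuttle machine be labelled with a strict ranking of $y_1,\dots,y_m$. One can compute a polynomial map $p:\mathbb R^n\to\mathbb R^n$ with rational coefficients, $n\ge m$, with the following property. From any initial configuration one can compute rational $\xi^{(0)}\in[0,1]^n$ and $\delta\in(0,1)$ such that every $\delta$-orbit from $\xi^{(0)}$ stays in $[-2,2]^n$ and satisfies $\xi_i^{(k)}<\xi_j^{(k)}$ whenever the label of the state at time $k$ ranks $y_i$ above $y_j$.
\end{lemma}

\begin{proof}
\emph{The map.} Put
\[
B=\max\{1,\max\nolimits_q\beta(q)\},\qquad \kappa=\frac1{200m},\qquad\theta=\frac{\kappa}{4|Q|\,8^{B+1}} .
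\]
The polynomial $H_0(u)=3u^2-2u^3$ satisfies $H_0(1-u)=1-H_0(u)$, and $|H_0(u)|\le\frac78|u|$ for $|u|\le\frac14$. So a suitable iterate $H$ of $H_0$ satisfies
\begin{equation}\label{eq:H}
|H(u)-b|\le\theta|u-b|\qquad\text{for }b\in\{0,1\},\ |u-b|\le\tfrac14 .
\end{equation}
Define $\omega(q)\in[0,1]^m$ by letting $m\,\omega(q)_i$ be the position of $y_i$ in the label of $q$, where position $1$ is the highest. Let $e_q\in\mathbb R^Q$ be the unit vector of $q$.

The variables are $\xi=(o,s,w_1,w_2)\in\mathbb R^m\times\mathbb R^Q\times\mathbb R^2$. For each \emph{transition} $(q,\star)\in Q\times\{0,+\}$ we define a gate,
\[
g_{q,0}=H(s_q)\,H(w_{i(q)}),\qquad g_{q,+}=H(s_q)\,\bigl(1-H(w_{i(q)})\bigr),
\]
and, for $j\in\{1,2\}$, a multiplier,
\[
\mu_{q,0,j}=\begin{cases}2-w_j&\text{if }j=i(q),\\1&\text{otherwise,}\end{cases}
\qquad
\mu_{q,+,j}=\begin{cases}8&\text{if }j=i(q),\\8^{-\beta(q)}&\text{otherwise.}\end{cases}
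\]
The map $p$ sends $\xi$ to $(o',s',w_1',w_2')$, where
\[
o'=\sum_{q,\star}g_{q,\star}\,\omega(q^\star),\qquad
s'=\sum_{q,\star}g_{q,\star}\,e_{q^\star},\qquad
w_j'=w_j\sum_{q,\star}g_{q,\star}\,\mu_{q,\star,j}.
\]
Let $(q_k,c_1^{(k)},c_2^{(k)})$ be the configuration at time $k$, and let $c=\max_jc_j^{(0)}$. We take
\[
\xi^{(0)}=\bigl(\omega(q_0),\,e_{q_0},\,8^{-c_1^{(0)}},\,8^{-c_2^{(0)}}\bigr),\qquad\delta=\tfrac14\kappa\,8^{-c-B}.
\]

\emph{The invariant.} Fix a $\delta$-orbit from $\xi^{(0)}$. We prove by induction that
\begin{equation}\label{eq:inv}
\varepsilon_k:=\|s^{(k)}-e_{q_k}\|\le\tfrac14,\qquad
w_j^{(k)}=8^{-c_j^{(k)}}\exp\bigl(\eta_j^{(k)}\bigr)\ \text{ with }|\eta_j^{(k)}|\le\tfrac15 .
\end{equation}
At time $0$ all errors are zero. Let $\gamma_k=8^{-a}$, where $a$ is the value of the active counter at time $k$, and put
\[
E_k=\kappa\,(\varepsilon_k+\gamma_k+2^{-k}).
\]

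\emph{One step.} Suppose that \eqref{eq:inv} holds at time $k$. Then $E_k\le3\kappa$. We omit the superscript $(k)$. If $c_j=0$, then $|w_j-1|\le\frac14$. If $c_j\ge1$, then $0<w_j\le2\cdot8^{-c_j}\le\frac14$. By \eqref{eq:H}, $H(w_j)$ is within $2\theta\,8^{-c_j}$ of $1$ in the first case, and of $0$ in the second. In particular, $|H(w_j)|\le2$ and $|1-H(w_j)|\le2$. Also, each $H(s_q)$ is within $\theta\varepsilon_k$ of the corresponding entry of $e_{q_k}$.

Give the ideal value $1$ to the gate of the transition taken by the machine, and $0$ to all other gates. A gate of a state $q\ne q_k$ has error at most $2\theta\varepsilon_k$, and a gate of $q_k$ has error at most $2\theta(\varepsilon_k+\gamma_k)$. So the errors of all $2|Q|$ gates add up to at most $8^{-B-1}\kappa(\varepsilon_k+\gamma_k)$.

All multipliers lie in $[8^{-B},8]$. Let $\mu_j$ be the multiplier of the transition taken. Since $c_j\le c+Bk$, we have $w_j\mu_j\ge\frac12\,8^{-c-B(k+1)}$. The choice of $\delta$ therefore gives
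\[
\delta^{k+1}\le\kappa\,2^{-k}\min\{1,w_j\mu_j\}.
\]
Adding the errors of the gates and the error of the $\delta$-orbit, we obtain
\begin{equation}\label{eq:step}
\begin{gathered}
\varepsilon_{k+1}\le E_k,\qquad\|o^{(k+1)}-\omega(q_{k+1})\|\le E_k,\\
w_j^{(k+1)}=w_j\mu_j(1+\zeta_j)\quad\text{with }|\zeta_j|\le E_k .
\end{gathered}
\end{equation}

Call the step a \emph{reset} of counter $j$ if it is a turn at which $j$ is active. If it is not a reset, then $\mu_j$ accounts exactly for the change of $c_j$, and so
\begin{equation}\label{eq:drift}
|\eta_j^{(k+1)}-\eta_j^{(k)}|=|\ln(1+\zeta_j)|\le2E_k .
\end{equation}
At a reset, $w_j\mu_j=1-(1-w_j)^2\in[\frac{15}{16},1]$, and so
\begin{equation}\label{eq:reset}
|\eta_j^{(k+1)}|\le\tfrac1{15}+6\kappa .
\end{equation}

\emph{Summing the errors.} Now suppose that \eqref{eq:inv} holds at all times up to $k$. Consider consecutive steps within one sweep, all with index at most $k$, and let $E$ be the sum of their numbers $E_l$. The active counter takes distinct values in a sweep, so the $\gamma_l$ add up to at most $\frac87$. By \eqref{eq:step}, the $\varepsilon_l$ add up to at most $\frac14+E$. Hence $E\le\kappa(4+E)$, which gives $E\le5\kappa$.

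Each counter is reset at every second turn. So the steps after its last reset, or after the start if there has been none, lie in at most two sweeps. By \eqref{eq:drift} and \eqref{eq:reset},
\[
|\eta_j^{(k+1)}|\le\tfrac1{15}+6\kappa+20\kappa\le\tfrac15 .
\]
Also $\varepsilon_{k+1}\le3\kappa\le\frac14$. This proves \eqref{eq:inv} for all $k$.

By \eqref{eq:inv} and \eqref{eq:step}, the orbit stays in $[-2,2]^n$, and $\|o^{(k)}-\omega(q_k)\|\le3\kappa<\frac1{2m}$. The entries of $\omega(q_k)$ are at least $\frac1m$ apart, so the entries of $o^{(k)}$ are in the same strict order. \qed
\end{proof}

\subsection{Universality and undecidability}

A \emph{counter program} has finitely many registers with values in $\mathbb N$ and finitely many instructions. An instruction has the form ``increment $R$ and go to $I$'', or ``if $R>0$, decrement $R$ and go to $I$, otherwise go to $I'$\,''. Such programs compute all partial computable functions \cite{minsky}. We replace halting by an endless loop, so that all runs are infinite.

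\begin{theorem}[Universality of the ranking sequence]\label{thm:universal}
Let each instruction of a counter program be labelled with a strict ranking of $y_1,\dots,y_m$, and let $\pi_0,\pi_1,\dots$ be the labels met on the run from given register values. From the labelled program and these values one can compute a framework containing $y_1,\dots,y_m$ such that:
\begin{enumerate}[{\rm (a)}]
\item there are indices $1=k_0<k_1<\cdots$ such that $\succeq_k$ restricts to $\pi_j$ on $\{y_1,\dots,y_m\}$ whenever $k_j\le k<k_{j+1}$;
\item all other pairs of arguments are compared in the same way by all $\succeq_k$, $k\ge1$;
\item the cyclic part depends only on the labelled program.
\end{enumerate}
Moreover, for every computable sequence $(\pi_j)_{j\ge0}$ of strict rankings of $y_1,\dots,y_m$ there is a framework satisfying {\rm (a)} and {\rm (b)}.
\end{theorem}

\begin{proof}
We convert the program into a shuttle machine by Minsky's prime encoding \cite{minsky}. Assign distinct primes to the registers, and let $N\ge1$ be the integer whose exponents at these primes are the register values. Each instruction gets its own states, which inherit its label. It is executed in two sweeps, starting from $(c_1,c_2)=(N,0)$ with counter $1$ active. Let $\ell$ be the prime of its register.

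For an increment, the first sweep uses $\beta=\ell$ and the second uses $\beta=1$. This leaves $(\ell N,0)$. For a conditional decrement, the first sweep uses $\beta=1$ and cycles through $\ell$ states, so that the state at the turn determines $N\bmod\ell$. If $\ell\nmid N$, the second sweep uses $\beta=1$ and restores $(N,0)$. If $\ell\mid N$, it cycles through $\ell$ states, one with $\beta=1$ and the others with $\beta=0$, and leaves $(N/\ell,0)$. In all cases the last turn enters the first state of the appropriate next instruction.

The machine spends a finite positive time on each executed instruction. So Lemma~\ref{lem:robust} and Theorem~\ref{thm:poly} give (a), (b) and (c).

For the last claim, take a program that computes $\pi_1,\pi_2,\dots$ in succession. Make one copy of it for each strict ranking $\pi$, with shared registers, and label all instructions of that copy with $\pi$. Start in the copy of $\pi_0$. Whenever a term $\pi_j$ has been computed, continue in the copy of $\pi_j$. \qed
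\end{proof}

Since all ranking sequences are computable, no larger class of sequences of strict rankings is possible, up to repetition of terms. Property (b) lets us pass from the distinguished arguments to the whole ranking.

\begin{theorem}[Undecidability of convergence in rank]\label{thm:undecidable}
Each of the following statements holds even for frameworks with one suitable fixed cyclic part.
\begin{enumerate}[{\rm (a)}]
\item It is $\Sigma^0_2$-complete to decide whether the ranking sequence stabilises. The same is true of deciding whether it is eventually periodic.
\item No algorithm finds the final ranking, even under the promise that the ranking sequence changes at most once.
\item Under the same promise, no computable function of $|\mathcal X|$ bounds the time of the change.
\end{enumerate}
\end{theorem}

\begin{proof}
Both properties in (a) have the form $\exists\forall$ over a decidable relation, so they are in $\Sigma^0_2$. For hardness, recall that it is $\Sigma^0_2$-complete to decide, given $e$, whether the $e$-th computably enumerable set is finite \cite{soare}. Take one program that, on input $e$, enumerates this set without repetitions. On finding the $j$-th element, it executes one special instruction and then waits for at least $j$ steps. Label the special instruction with $y_2\succ y_1$ and all others with $y_1\succ y_2$, and apply Theorem~\ref{thm:universal}. If the set is finite, the whole ranking sequence stabilises. If it is infinite, then $y_2\succ_k y_1$ holds for an infinite set of indices with unbounded gaps, so the sequence is not eventually periodic.

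For (b), take one program that simulates the $e$-th Turing machine on empty input under the label $y_1\succ y_2$. If the machine halts, the program enters an endless loop labelled $y_2\succ y_1$. The ranking sequence changes at most once, and its final term tells whether the machine halts. A bound as in (c) would let us compute this term. \qed
\end{proof}

\begin{remark}
One might try to refine the categoriser ranking by breaking each tie according to the eventual order of the iterates. Example~\ref{ex:two} shows that this order need not exist. Theorem~\ref{thm:undecidable}(b) shows that it cannot be computed even on the frameworks where it does exist.
\end{remark}

\section{Relating with the structure of cycles}

The construction of Section~3 uses differences between values whose effect vanishes to first order, but which are fed back through a term of higher order. We now show that symmetry on the cycles excludes this. Our tool is the Poincar\'e--Dulac theorem for contractions (see \cite[\S25]{arnold} and \cite{berteloot}), in the following form.

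\begin{quote}
Let a holomorphic map fix $0\in\mathbb C^r$, and let its derivative there have eigenvalues $1>\mu_1\ge\dots\ge\mu_r>0$. Then, in suitable holomorphic coordinates $u$ centred at $0$, the map is
\[
u_i\mapsto\mu_iu_i+P_i(u_1,\dots,u_{i-1})\qquad(1\le i\le r),
\]
where $P_i$ is a polynomial all of whose monomials $u^\alpha$ satisfy $\mu^\alpha=\mu_i$. Linear monomials are allowed.
\end{quote}

Call a sequence $(z_j)$ in a finite-dimensional real vector space \emph{regular} if it converges to a point $z^*$ and satisfies $z_{j+1}=\Phi(z_j)$ for all large $j$, where $\Phi$ is real-analytic near $z^*$ and all eigenvalues of $\Phi'(z^*)$ lie in the real interval $(0,1)$.

\begin{lemma}[Eventual sign]\label{lem:sign}
If $(z_j)$ is regular and $\varphi$ is a real-analytic function near its limit, then the sign of $\varphi(z_j)$, as an element of $\{-,0,+\}$, is eventually constant.
\end{lemma}

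\begin{proof}
Extend $\Phi$ and $\varphi$ holomorphically and pass to the coordinates above. For large $j$, let $u(j)$ be the coordinate vector of $z_j$. By induction on $i$, we have $u_i(j)=\mu_i^jp_i(j)$ for a polynomial $p_i$. Indeed, the condition on $P_i$ shows that $P_i(u(j))$ is $\mu_i^j$ times a polynomial in $j$. So the first difference of $\mu_i^{-j}u_i(j)$ is a polynomial.

Write $\varphi=\sum_\alpha c_\alpha u^\alpha$. For each $\nu>0$, only finitely many $\alpha$ have $\mu^\alpha\ge\nu$. For $\nu$ of the form $\mu^\alpha$, define the polynomial
\[
T_\nu=\sum_{\alpha:\ \mu^\alpha=\nu}c_\alpha\,p_1^{\alpha_1}\cdots p_r^{\alpha_r}.
\]
By absolute convergence, $\varphi(z_j)=\sum_\nu\nu^jT_\nu(j)$ for large $j$. If all $T_\nu$ vanish, we are done.

Otherwise, let $\nu$ be the largest number with $T_\nu\ne0$, and choose $N$ with $\mu_1^N<\nu$. The terms of the power series with $|\alpha|\ge N$ add up to $O(\|u(j)\|^N)=o(\nu^j)$. The remaining terms are finite in number and include all those with $\mu^\alpha\ge\nu$. Those with $\mu^\alpha>\nu$ cancel, and those with $\mu^\alpha<\nu$ are $o(\nu^j)$. Therefore
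\[
\nu^{-j}\varphi(z_j)=T_\nu(j)+o(1).
\]
The left side is real, so $T_\nu$ has real coefficients. A nonzero real polynomial is eventually of constant sign and bounded away from zero. \qed
\end{proof}

\begin{theorem}[Period two]\label{thm:period}
Suppose that every attack lying on a cycle is mutual. Then $\succeq_{k+2}$ equals $\succeq_k$ for all large $k$. This remains true if the iteration starts from any $\bm v^{(0)}\in[0,1]^{\mathcal X}$.
\end{theorem}

\begin{proof}
Call a set $U\subseteq\mathcal X$ \emph{tame} if there are a regular sequence $(z_j)$ and functions $\varphi_x,\psi_x$, real-analytic near its limit $z^*$, such that
\[
\bm v^{(2j)}(x)=\varphi_x(z_j),\qquad\bm v^{(2j+1)}(x)=\psi_x(z_j)
\]
for all $x\in U$ and all large $j$. If $\mathcal X$ is tame, the theorem follows by applying Lemma~\ref{lem:sign} to all $\varphi_x-\varphi_y$ and $\psi_x-\psi_y$.

The empty set is tame. We add the strongly connected components in topological order. So let $U$ be tame, with sequence $(z_j)$ and map $\Phi$, and let $Y$ be a further component whose outside attackers all lie in $U$. Every attack within $Y$ lies on a cycle, so the block $\mathbf A$ of $\mathbf D$ indexed by $Y$ is symmetric. This block may be singular. We therefore work in its image $V$, with the vectors
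\[
s^{(k)}=\mathbf A\,\bm v^{(k)}|_Y\in V,\qquad s^*=\mathbf A\,\bm v^*|_Y=\lim_{k\to\infty}s^{(k)} .
\]
Let $g^{(k)}\in\mathbb R^Y$ list the total values of the outside attackers at time $k$. Then
\begin{equation}\label{eq:comp}
\bm v^{(k+1)}|_Y=f\bigl(s^{(k)}+g^{(k)}\bigr).
\end{equation}
Since $U$ is tame, there are analytic maps $g_0,g_1$ with $g^{(2j+e)}=g_e(z_j)$ for $e\in\{0,1\}$ and large $j$. Passing to the limit gives $f(s^*+g_e(z^*))=\bm v^*|_Y$. For $z$ near $z^*$ and $s\in V$ near $s^*$, define
\[
\Theta_e(z,s)=\mathbf A f\bigl(s+g_e(z)\bigr),\qquad
\widetilde\Phi(z,s)=\bigl(\Phi(z),\ \Theta_1(z,\Theta_0(z,s))\bigr).
\]
The map $\widetilde\Phi$ is analytic and fixes $(z^*,s^*)$. For large $j$ it sends $\tilde z_j=(z_j,s^{(2j)})$ to $\tilde z_{j+1}$.

Let $\Lambda$ be the diagonal matrix with entries $\bm v^*(x)^2$, $x\in Y$. Since $f'=-f^2$, the derivative of $\widetilde\Phi$ at $(z^*,s^*)$ is block triangular, with diagonal blocks $\Phi'(z^*)$ and $(\mathbf A\Lambda|_V)^2$. The matrix $\mathbf A\Lambda$ is similar to the symmetric matrix $\Lambda^{1/2}\mathbf A\Lambda^{1/2}$, so it is diagonalisable with real eigenvalues. Its image is $V$, which is therefore the sum of its eigenspaces for nonzero eigenvalues. It is also similar to the nonnegative matrix $\Lambda\mathbf A$, and
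\[
\bigl(\Lambda\mathbf A\,\bm v^*|_Y\bigr)(x)\le\bm v^*(x)^2\Bigl(\frac1{\bm v^*(x)}-1\Bigr)<\bm v^*(x)\qquad(x\in Y).
\]
As $\bm v^*|_Y$ is positive, the spectral radius is less than $1$. Hence all eigenvalues of $(\mathbf A\Lambda|_V)^2$ lie in $(0,1)$, and $(\tilde z_j)$ is regular.

By \eqref{eq:comp}, $\bm v^{(2j+1)}|_Y$ is an analytic function of $\tilde z_j$, and $\bm v^{(2j)}|_Y$ is an analytic function of $\tilde z_{j-1}$. The map $\widetilde\Phi$ has an analytic local inverse, so $\tilde z_{j-1}$ is an analytic function of $\tilde z_j$ for large $j$. Thus $U\cup Y$ is tame. \qed
\end{proof}

The theorem covers all symmetric frameworks, with or without self-attacks, and all acyclic arrangements of them. Example~\ref{ex:two} satisfies its hypothesis, so period two cannot be improved to period one. The statement resembles the theorem of Goles and Olivos \cite{goles} that symmetric threshold networks have period at most two. Their theorem concerns the state of a finite system, whereas ours concerns the order of the coordinates of a convergent sequence.

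\section{Conclusion}

The values of the categoriser iteration always converge, but the exact order of arguments that are tied in the limit can follow any computable sequence of strict rankings, with finite delays. As a result, stabilisation of the ranking is $\Sigma^0_2$-complete, and no algorithm finds the final ranking on all frameworks that have one. When all attacks on cycles are mutual, at most two rankings recur.

The frameworks we construct are large and dense, and we do not know whether undecidability persists when each argument has at most two attackers. The proof of Theorem~\ref{thm:period} gives no bound on the transient, and it remains open whether the recurring rankings of a symmetric framework can be computed.

\end{document}
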